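\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\cF}{\mathcal F}
\newcommand{\cE}{\mathcal E}
\newcommand{\cC}{\mathcal C}
\newcommand{\eps}{\varepsilon}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\Ball}{\operatorname{Ball}}

\title{The Exact Stability Threshold of Blockchain Sharding,\\
and a Fully Distributed Scheduler That Approaches It}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A sharded blockchain is stable if its backlog of transactions stays bounded.
We determine which injection rates allow stability in the synchronous adversarial model of Adhikari, Busch and Kowalski (SPAA 2024). There are $s$ shards, a transaction occupies up to $k$ of them in a common round, and each shard is loaded at rate $\rho$ with burstiness $b$.
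We prove that stability for every $b$ is achievable if and only if $\rho\le\rho^*$, where $1/\rho^*$ is the integrality gap of weighted matching in hypergraphs of rank $k$ on $s$ vertices.
Thus $\rho^*=(1+o(1))/\kappa$ as $\kappa=\min\{k,\sqrt s\}$ grows, and $\rho^*=k/(k^2-k+1)$ when $k-1$ is a prime power and $s\ge k^2-k+1$.
For every fixed $\eps>0$ we then give a deterministic, fully distributed scheduler that is stable on every shard graph for $\rho\le(1-\eps)\rho^*$.
Its latency is $O(b\kappa+d\log^2 s)$, where $d$ is the largest distance from a transaction's home to a shard it accesses.
The best earlier fully distributed scheduler had a guaranteed rate of order $1/(\kappa\log D\log s)$, where $D$ is the diameter.
Finally, the term $b\kappa$ is necessary for $b\ge2$, and for $k\ge2$ and $b\ge\log s$ deterministic schedulers need latency $\Omega(d\log s/\log\log s)$ on some shard graphs.
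We do not charge for message size or for the computation of schedules.
\end{abstract}

\section{Introduction}

Sharding splits the nodes and the accounts of a blockchain among $s$ committees, called shards, which keep separate ledgers and work in parallel. A transaction whose accounts lie in several shards has to take effect in all of them or in none. Transactions that share a shard compete for it, and a scheduler decides which of them runs when. The basic question is how much traffic a scheduler can carry when the traffic is chosen by an adversary.

Adhikari, Busch and Kowalski~\cite{ABK24} formulated this question in the language of adversarial queuing~\cite{BKRSW}. Each transaction accesses at most $k$ shards. In any $t$ consecutive rounds, at most $\rho t+b$ new transactions access a given shard. They showed that no scheduler is stable above the rate $\max\{2/(k+1),\,2/\lfloor\sqrt{2s}\rfloor\}$. They also gave two stable schedulers, one with a single leader and one fully distributed, and later improved both~\cite{ABK25}. Table~\ref{tab} lists the guarantees in terms of
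\[
\kappa=\min\{k,\sqrt s\}.
\]

Two gaps remained. With a single leader, the achievable and the impossible rates differed by a factor of up to about $32$. Without a central leader, a further factor of order $\log D\log s$ was lost, where $D$ is the diameter of the shard graph. That factor is the number of levels in a hierarchy of clusters, all of which compete for the same shards. We close the first gap exactly and reduce the second to $1+\eps$.

\begin{table}[ht]
\centering\small
\begin{tabular}{llll}
\hline
Scheduler & Source & Stable rate & Latency\\
\hline
Single leader, $D=1$ & \cite{ABK24} & $1/(18\kappa)$ & $O(b\kappa)$\\
Single leader & \cite{ABK25} & $1/(16\kappa)$ & $O(b\kappa+D)$\\
Single leader & Theorem~\ref{thm:critical} & $\rho^*$ & only queues are bounded\\
\hline
Fully distributed & \cite{ABK24} & $\Theta(1/(\kappa d\log^2 s))$ & $O(b\kappa d\log^2 s)$\\
Fully distributed & \cite{ABK25} & $\Theta(1/(\kappa\log D\log s))$ & $O((b\kappa+D)\log D\log s)$\\
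Fully distributed & Theorem~\ref{thm:main} & $(1-\eps)\rho^*$ & $O(b\kappa+d\log^2 s)$\\
\hline
\end{tabular}
\caption{Guarantees in the synchronous model, for fixed $\eps$ and ignoring the rounding of $\sqrt s$ in the earlier rates. The optimal rate satisfies $\rho^*\ge1/\kappa$. The schedulers of~\cite{ABK25} also tolerate partial synchrony, which we do not treat.}
\label{tab}
\end{table}

\paragraph{Contributions.}
All results hold in the model of Section~\ref{sec:prelim}.
\begin{itemize}
\item \emph{Exact injection rate limit.}
We identify a number $\rho^*=\rho^*(k,s)$ above which no scheduler is stable, once $b$ is at least a constant depending on $k$ and $s$ (Theorem~\ref{thm:limit}). It satisfies $\kappa-O(\kappa^{0.525})\le1/\rho^*\le\kappa$, and it has a closed form at the parameters of projective planes (Theorem~\ref{thm:value}). For $k=8$ and $s=64$, the case simulated in~\cite{ABK24}, the bounds of~\cite{ABK24,ABK25} place the limit between $1/128$ and $2/9$. Its value is $8/57$.

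\item \emph{Scheduler for the critical rate.}
A single leader can keep the queues bounded for every $b$, even at $\rho=\rho^*$ (Theorem~\ref{thm:critical}).

\item \emph{Fully distributed scheduler.}
Our main result is a deterministic scheduler without a central leader that, for fixed $\eps>0$, is stable for $\rho\le(1-\eps)\rho^*$ with latency $O(b\kappa+d\log^2s)$ (Theorem~\ref{thm:main}). Here $d$ is the largest distance from a transaction's home shard to a shard it accesses. The scheduler does not know $\rho$, $b$ or $d$. For $\rho\le(1-\eps)/\kappa$ its leaders need only a greedy rule. For the remaining rates they solve weighted set packing problems.

\item \emph{Latency lower bounds.}
Latency $\Omega(b\kappa)$ is unavoidable for $b\ge2$. For $k\ge 2$ and $b\ge\log s$, deterministic schedulers need latency $\Omega(d\log s/\log\log s)$ on some shard graphs (Theorem~\ref{thm:lower}).
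\end{itemize}

In the distributed scheduler a shard serves one cluster at a time, so its capacity is never divided among levels. The clustering changes periodically, and each shard is near a cluster boundary for only a small fraction of the time. Leaders decide outcomes one time frame before they take effect, which keeps communication from slowing the ledgers down.

\paragraph{Paper Organization.}
Section~\ref{sec:related} reviews earlier work and Section~\ref{sec:prelim} fixes the model. Section~\ref{sec:limit} proves the rate limit and evaluates it. Sections~\ref{sec:uniform} and~\ref{sec:fds} give the two schedulers. Section~\ref{sec:lower} proves the latency lower bounds, and Section~\ref{sec:end} lists what remains open.

\section{Related Work}\label{sec:related}

The closest works are~\cite{ABK24,ABK25}. The second lets a leader fetch account states and evaluate many transactions by itself, instead of collecting votes on each one. We use that idea in both schedulers. The rate limit in~\cite{ABK24} comes from Busch, Chlebus, Kowalski and Poudel~\cite{BCKP}, who studied transactional memory. They also showed that a centralized oldest-first rule is stable there up to a rate of about $1/(4\kappa)$. Our greedy rule is theirs, with a sharper analysis. Scheduling in shards has also been studied with approximation of the optimal schedule as the goal, rather than stability~\cite{ABP24,ABP25}.

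The static facts behind the value of $\rho^*$ belong to hypergraph matching. F\"uredi, Kahn and Seymour~\cite{FKS} bounded the integrality gap by $k-1+1/k$, and projective planes are the standard tight example. Chan and Lau~\cite{CL} gave a proof by fractional coloring, whose inductive step we use for the bound in terms of $s$. We claim no novelty for these static bounds. What we add is that the gap is exactly the online threshold and can be approached without a central leader.

Maximum-weight scheduling goes back to Tassiulas and Ephremides~\cite{TE}. Gupta, Sanghavi and Shroff~\cite{GSS} studied switch policies that serve the most loaded ports, and our rules likewise give priorities to shards. Andrews, Jung and Stolyar~\cite{AJS} studied stability at critical adversarial loads in routing. Sarkar and Ray~\cite{SR} and Jung and Shah~\cite{JS} used graph partitions to approach optimal throughput in wireless networks with stochastic arrivals and restricted topologies. We follow that approach, but with adversarial arrivals, an arbitrary metric, an unknown interaction range, and outcomes that depend on remote state.

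We also use two standard tools: ball growing~\cite{AP} and the fixed-share weight update of Herbster and Warmuth~\cite{HW}. The second latency lower bound is a reduction from a theorem of Balliu, Boudier, Brandt and Olivetti~\cite{BBBO}.

\section{Technical Preliminaries}\label{sec:prelim}

\paragraph{Shards and Communication.}
Let $V$ be a set of $s\ge2$ shards, each holding its own accounts. As in~\cite{ABK24}, consensus inside a shard lets us treat it as one reliable process. Time runs in synchronous rounds $0,1,2,\dots$. The shard graph is an integer-valued metric $\dist$ on $V$, of diameter $D$, known to all shards. A message sent from $u$ to $v$ in round $t$ can be read at the start of round $t+\dist(u,v)$. Shards exchange information in no other way. The model is \emph{uniform} if $D=1$. We write $\Ball(v,r)=\{u:\dist(u,v)\le r\}$, and $\log$ has base $2$.

Message sizes and the computation of schedules are not charged. As in~\cite{ABK25}, a leader that holds the relevant account states may evaluate one set of non-overlapping transactions per round.

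\paragraph{Transactions.}
A transaction $T$ is generated at its home shard at the start of round $g(T)$. It has a nonempty \emph{access set} $e(T)$ of at most $k$ shards, all within distance $d$ of its home, where $d\ge1$ is an integer. At each of these shards it has a subtransaction, consisting of a condition and an action on the local accounts. Two transactions \emph{meet} if their access sets intersect, and are \emph{disjoint} otherwise. Age is ordered by generation round, with ties broken by identifiers.

We use the execution rule on which the rate limit of~\cite{ABK24} rests. All shards of $e(T)$ \emph{execute} $T$ in the same round, and a shard executes at most one transaction per round. If all conditions of $T$ hold at that moment, it commits and its actions are applied. Otherwise it aborts. The scheduler must see to it that these shards know the round and the outcome.

\paragraph{Adversarial Model and Performance Metrics.}
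A $(\rho,b)$-adversary, with $0<\rho\le1$ and $b\ge1$, generates at most $\rho t+b$ transactions accessing any one shard in any $t$ consecutive rounds. A transaction is \emph{pending} from generation until execution. A scheduler is \emph{stable} if the number of pending transactions stays bounded. Its \emph{latency} is the largest time from generation to execution. Latency $L$ implies that at most $s(\rho(L+1)+b)$ transactions are pending.

\paragraph{The Threshold.}
Let $\cF$ be the nonempty family of access sets that the adversary may use. The \emph{full family} consists of all nonempty sets of at most $k$ shards. This is the case described in the introduction, but most of our proofs apply to any $\cF$.

A \emph{matching} is a set of pairwise disjoint members of $\cF$. Let $P\subseteq\mathbb R^{\cF}$ be the convex hull of the incidence vectors of matchings, and let
\[
X=\Bigl\{x\in\mathbb R_{\ge0}^{\cF}:\ \sum_{e\ni v}x_e\le1\text{ for all }v\in V\Bigr\},
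\qquad
\rho^*=\max\{\rho:\ \rho X\subseteq P\}.
\]
Equivalently, $\rho^*$ is the minimum of $\max\{\rho:\rho x\in P\}$ over the nonzero vertices $x$ of $X$. Hence it is a rational number in $(0,1]$. The polytope $P$ is closed downward in the nonnegative orthant, so a nonnegative point outside it is separated from it by a nonnegative weight vector. Therefore $1/\rho^*$ is the largest ratio, over nonnegative weights, between the optimum over $X$ and the optimum over $P$. This is the integrality gap of weighted matching.

\begin{lemma}\label{lem:avg}
Let $H$ be a nonempty finite set of transactions, of which $q_v$ access shard $v$, and let $\Delta=\max_vq_v$. There is a random set of pairwise disjoint members of $H$ that covers each $v$ with probability $\rho^*q_v/\Delta$.
\end{lemma}

\begin{proof}
Let $\Delta x_e$ be the number of members of $H$ with access set $e$. Then $x\in X$, so $\rho^*x$ is the mean incidence vector of a random matching. This matching uses only sets with $x_e>0$. Take one member of $H$ for each of its sets.
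\end{proof}

\section{Exact Upper Bound on the Stable Generation Rate}\label{sec:limit}

\begin{theorem}[Stability upper bound]\label{thm:limit}
There is an integer $b_0$, depending only on $\cF$, such that no scheduler is stable if $\rho>\rho^*$ and $b\ge b_0$.
\end{theorem}

\begin{proof}
Take a vertex $x$ of $X$ that attains the minimum defining $\rho^*$, so that $\rho x\notin P$. Let $b_0$ be a common denominator of its coordinates. A batch consists of $b_0x_e$ transactions with access set $e$, for each $e\in\cF$. Each of them writes to a fixed account in every shard it accesses. A batch accesses any one shard at most $b_0$ times.

Generate a batch in round $\lceil jb_0/\rho\rceil$ for every integer $j\ge0$. Any $t$ consecutive rounds contain at most $\rho t/b_0+1$ batches, so this is a $(\rho,b_0)$-adversary. Counted by access set, the transactions generated in the first $t$ rounds form the vector $t\rho x+O(1)$. Those executed form a vector in $tP$. Since $\rho x$ has positive distance from $P$, the number of pending transactions grows linearly with $t$.
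\end{proof}

Some assumption on $b$ is needed in any such theorem. If $\rho+b<2$, the transactions generated in one round are pairwise disjoint, and a leader can have all of them executed a fixed number of rounds later.

\begin{theorem}[Value of the threshold]\label{thm:value}
Let $r=\lfloor\sqrt s\rfloor$. For every $\cF$,
\begin{equation}\label{eq:gap}
\frac1{\rho^*}\le\min\Bigl\{k-1+\frac1k,\ \max\Bigl\{r,\frac s{r+1}\Bigr\}\Bigr\}\le\kappa .
\end{equation}
Now let $\cF$ be the full family, and let $q$ be $1$ or a prime power with $k\ge q+1$ and $s\ge q^2+q+1$. Then $1/\rho^*\ge q+1/(q+1)$, with equality if $k=q+1$ or $s=q^2+q+1$. Moreover, the full family satisfies $1/\rho^*\ge\kappa-O(\kappa^{0.525})$ for all $k$ and $s$.
\end{theorem}

\begin{proof}
F\"uredi, Kahn and Seymour~\cite{FKS} proved that the integrality gap of weighted matching in a $k$-uniform hypergraph is at most $k-1+1/k$. Padding each member of $\cF$ to size $k$ with private vertices changes neither $P$ nor $X$. This gives the first bound in~\eqref{eq:gap}.

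Let $c=\max\{r,s/(r+1)\}\le\sqrt s$. We show that $x/c\in P$ for all $x\in X$, by induction on the size of the support. The case $x=0$ is trivial. Let $e$ be a smallest set in the support. The sets that intersect $e$, including $e$, have total $x$-value at most $c$. Indeed, if $|e|\le r$, this follows from the constraints at the shards of $e$. Otherwise all sets in the support have at least $r+1$ shards, so the total value of $x$ is at most $s/(r+1)$.

By induction, there is a random matching that never contains $e$ and contains each $f\ne e$ with probability $x_f/c$. It leaves all shards of $e$ uncovered with probability at least $1-(c-x_e)/c=x_e/c$. Adding $e$ on a part of this event of probability $x_e/c$ completes the induction.

For the lower bound, take a projective plane of order $q$, or a triangle if $q=1$. It has $q^2+q+1$ points and as many lines. Each line has $q+1$ points, each point is on $q+1$ lines, and any two lines intersect. The value $1/(q+1)$ on every line defines a point of $X$ of total value $q+1/(q+1)$. A matching contains at most one line, so $1/\rho^*\ge q+1/(q+1)$. The two equality cases follow from~\eqref{eq:gap}.

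Any prime $q\le\kappa-1$ satisfies the hypotheses. For large $y$ the interval $[y-y^{0.525},y]$ contains a prime~\cite{BHP}. Taking $y=\kappa-1$ gives the last claim.
\end{proof}

\section{Scheduler for the Uniform Model at the Critical Rate}\label{sec:uniform}

We now show that the rate $\rho^*$ itself is stable. The scheduler has one leader, as is natural in the uniform model, and we state it for any diameter $D$. At the critical rate there is no spare capacity, so service that a heavily loaded shard misses might never be made up. The scheduler therefore serves every nearly maximal queue at rate exactly $\rho^*$.

For nonempty $\cE\subseteq\cF$ and $U\subseteq V$, define
\[
f(\cE,U)=\max\Bigl\{\min_{v\in U}\sum_{e\ni v}x_e:\ x\in X,\ x_e=0\text{ for }e\notin\cE\Bigr\}\le1 .
\]
Call $(\cE,U)$ \emph{tight} if $f(\cE,U)=1$. There are finitely many pairs, so we can fix $\eta\in(0,1)$ such that every pair with $f(\cE,U)\ge1-\eta$ is tight.

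For a tight pair, choose a rational maximizer $x$. The point $\rho^*x\in P$ is a rational convex combination of matchings contained in $\cE$. Clearing denominators gives a cyclic list of such matchings in which each $v\in U$ is covered by exactly a $\rho^*$ fraction of the entries. Fix one list for each tight pair, with its own pointer. Let $C$ be the total length of all lists. Both $\eta$ and $C$ depend only on $\cF$.

\paragraph{Algorithm 1 (Critical Rate Scheduler).}
In round $0$ all shards send their account states to the leader, which keeps its own copy from then on. Home shards forward each new transaction $T$, and the leader adds it to a waiting set in round $g(T)+D$. In each round, if the waiting set is nonempty after these additions, the leader does the following.
\begin{enumerate}
\item Let $Q_v$ be the number of waiting transactions that access $v$, and let $\Delta=\max_vQ_v$. Let $\cE$ be the family of access sets of all waiting transactions, and let $U=\{v:Q_v\ge(1-\eta)\Delta\}$.
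\item Read the next matching in the list of $(\cE,U)$ and advance that pointer. For each set in the matching, select a waiting transaction with that access set and remove it from the waiting set.
\item Evaluate the selected transactions on the copy and update it. Send the outcomes to the accessed shards, for execution $D$ rounds later.
\end{enumerate}

\subsection{Analysis for Algorithm 1}

The list in Step 2 exists. To see this, let $\Delta x_e$ be the number of waiting transactions with access set $e$. This $x$ shows that $f(\cE,U)\ge1-\eta$, so the pair is tight. The shards repeat the leader's evaluation with a fixed delay, so the execution is correct.

\begin{lemma}\label{lem:critical}
If $\rho\le\rho^*$, then $Q_v\le K:=(b+C+1)/\eta$ for every shard $v$ in every round.
\end{lemma}

\begin{proof}
Write $Q_v(t)$ for the count in round $t$ before selection, and put $Q_v(-1)=0$. Suppose that the bound first fails in round $t_2$, at shard $v$. Let $t_1<t_2$ be the last time at which $Q_v(t_1)\le(1-\eta)K$, and let $n=t_2-t_1-1$.

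In each of the $n$ rounds strictly between $t_1$ and $t_2$ we have $\Delta\le K$ and $Q_v>(1-\eta)K$, so $v\in U$. The entries read from any one list during these rounds are consecutive in that list. If $n'$ entries are read from a list of length $c$, at least $\rho^*n'-c$ of them cover $v$. So at least $\rho^*n-C$ transactions accessing $v$ are selected. At most $\rho(n+1)+b$ are added in rounds $t_1+1,\dots,t_2$. Hence
\[
\eta K<Q_v(t_2)-Q_v(t_1)\le b+1+C=\eta K,
\]
a contradiction.
\end{proof}

\begin{theorem}[Stability at the critical rate]\label{thm:critical}
For every $\rho\le\rho^*$ and every $b$, Algorithm 1 has at most $c_{\cF}(b+D)$ pending transactions, where $c_{\cF}$ depends only on $\cF$. Consequently, some scheduler is stable at rate $\rho$ for every $b$ if and only if $\rho\le\rho^*$.
\end{theorem}

\begin{proof}
Consider the pending transactions that access a given shard. At most $D+b$ have not yet entered the waiting set, and at most $K$ are in it. At most $D$ were selected in earlier rounds. Sum over the shards. The converse is Theorem~\ref{thm:limit}.
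\end{proof}

\section{Fully Distributed Scheduler}\label{sec:fds}

Fix $\eps\in(0,1)$. For integer levels $\ell\ge0$, put
\[
h=\lceil9/\eps\rceil,\quad \theta=1/h,\quad \Lambda=\lceil\log s\rceil,\quad m=2h\Lambda,\quad R_\ell=7h\Lambda2^\ell,\quad F_\ell=2hR_\ell .
\]

\subsection{Cluster Decomposition}

A partition of $V$ into clusters \emph{cuts} a set if no cluster contains the whole set. The following partitions depend only on the metric and on $\eps$, so every shard can compute them in advance.

\begin{lemma}\label{lem:partitions}
For each $\ell$ there are partitions $\cC_{\ell,0},\dots,\cC_{\ell,m-1}$ of $V$ with these properties.
\begin{enumerate}
\item[(i)] Each cluster has a leader within distance $R_\ell$ of all its members.
\item[(ii)] For each $v$, at most $2\Lambda=\theta m$ of the partitions cut $\Ball(v,2^\ell)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $r=2^\ell$ and $\delta=1/(3h)$. Given positive weights $\omega$ on $V$, we first build a partition satisfying (i) in which the shards whose $r$-balls are cut have weight at most $\delta\omega(V)$.

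Start with $W=V$. While $W$ is nonempty, let $z$ be a heaviest shard in $W$ and put $y_i=\omega(W\cap\Ball(z,2ri))$. Take the least $i\ge0$ with $y_{i+1}\le(1+\delta)y_i$. Then $(1+\delta)^i\le y_i/y_0\le s$. Since $(1+\delta)^{3h}\ge2$, we get $i\le3h\Lambda$. Make the unassigned shards of $\Ball(z,(2i+1)r)$ a cluster with leader $z$. Its radius is at most $R_\ell$. Then delete $\Ball(z,2r(i+1))$ from $W$. When $W$ is empty, make each unassigned shard a cluster by itself.

Between steps, the $r$-ball of every shard in $W$ is entirely unassigned. So the $r$-balls of the shards counted in $y_i$ lie inside the new cluster. The other shards deleted in that step have weight at most $\delta y_i$. Summing over the steps gives the bound $\delta\omega(V)$.

Now begin with unit weights and apply this construction $m$ times. After each application, double the weight of every shard whose ball was cut. The final total weight is at most $s(1+\delta)^m\le se^{2\Lambda/3}\le2^{2\Lambda}$. So no weight is doubled more than $2\Lambda$ times.
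\end{proof}

\subsection{Fully Distributed Scheduling Algorithm}

A transaction is first \emph{selected} by a leader, which fixes its outcome, and is executed later. The \emph{projected state} of a shard is the state its accounts will have once all transactions selected so far are executed. An \emph{$\ell$-frame} is an interval of rounds $[jF_\ell,(j+1)F_\ell)$ with integer $j\ge0$.

\paragraph{Algorithm 2 (Rotating Cluster Scheduler).}
A home shard immediately sends each new transaction $T$ to all shards of $e(T)$. The rest of the algorithm is run by the accessed shards and the leaders.

\emph{Levels.} Each shard $v$ keeps an integer $\lambda_v$, initially $0$. In each round, after reading its messages, $v$ raises $\lambda_v$ as little as is needed to meet two requirements. First, $2^{\lambda_v}$ must be at least the diameter of $e(T)$ for every $T$ that a home shard has delivered to $v$. Second, $\lambda_v$ must be at least every value announced to $v$. Whenever $\lambda_v$ increases, $v$ announces the new value to all shards. Write $\lambda_v(t)$ for the value after the update in round $t$.

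\emph{Frames and groups.} Let $t_0$ be round $0$ or the first round after a frame of $v$. Shard $v$ takes the largest $\ell\le\lambda_v(t_0)$ such that $F_\ell$ divides $t_0$, and enters the $\ell$-frame starting at $t_0=jF_\ell$. The levels of its frames never decrease. The shards of one cluster of $\cC_{\ell,j\bmod m}$ that enter this frame form a \emph{group}. The leader of the cluster serves the group, whether or not it is a member. The frame has three phases.

\begin{description}
\item[Phase 1] (first $R_\ell$ rounds). In round $t_0$, each member reports to the leader. The report contains the level, the projected state, the weight defined below, and the transactions delivered to the member that have not been selected. A transaction is \emph{eligible} in the group if every shard of its access set is a member and has reported it. It remains eligible in this frame until it is selected.

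\item[Phase 2] (next $F_\ell-2R_\ell$ rounds). In each round the leader selects pairwise disjoint eligible transactions by one of the rules below. It evaluates them on the projected states and updates these states.

\item[Phase 3] (last $R_\ell$ rounds). In the first round of the phase, the leader sends each member its new projected state and weight. It also sends the selected transactions that access the member, with their selection rounds and outcomes. A transaction selected in round $t$ is executed in round $t+F_\ell$.
\end{description}

\paragraph{Selection Rules.}
The \emph{age rule} scans the eligible transactions from oldest to youngest. It selects each one that is disjoint from those already selected in this round.

The \emph{weight rule} uses a weight $w_v$ for each shard, initially $1$. It is applied only if some transaction is eligible. Let $q_v$ be the number of eligible transactions that access $v$. The leader selects pairwise disjoint eligible transactions so as to maximize $\sum_vw_v\sigma_v$, where $\sigma_v\in\{0,1\}$ indicates that the selection covers $v$. With sums taken over the group, it sets
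\[
p_v=\min\Bigl\{1,\ q_v\,\frac{\sum_uw_u\sigma_u}{\sum_uw_uq_u}\Bigr\}.
\]
One can think of $p_v$ as the service owed to $v$ in this round. In rounds in which the weight rule is not applied in the group of $v$, put $p_v=\sigma_v=0$. In \emph{every} round, every weight changes by
\begin{equation}\label{eq:update}
w_v\leftarrow(1-\mu)\,w_v\bigl(1+\theta(p_v-\sigma_v)\bigr)+\mu,\qquad \mu=\theta^2/s .
\end{equation}
The leader performs these updates for the whole frame. Those of Phases 1 and 3 need no further information.

The algorithm has two modes, distinguished by a period $a$. In \emph{greedy mode} $a=1$, and in \emph{mixed mode} $a=h$. In Phase 2 the leader uses the age rule in rounds divisible by $a$, and the weight rule in the other rounds.

\subsection{Analysis for Algorithm 2}

Access sets have diameter at most $2d$, so no level exceeds $\ell^*=\lceil\log(2d)\rceil$. Thus a shard is always within distance $O(hd\log s)$ of its leader. The only messages that travel farther are announcements. Each shard makes at most $\ell^*$ of them in the whole execution, and no shard waits for one. Put
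\[
F=F_{\ell^*}=O(h^2d\log s),\qquad B=12\Lambda F=O(h^2d\log^2s).
\]
Note that $d\le F$ and $h\le F$.

\begin{lemma}\label{lem:correct}
Algorithm 2 obeys the execution rule. Each selected transaction is executed once, at most $F$ rounds after its selection.
\end{lemma}

\begin{proof}
In each round the groups partition $V$. A transaction $T$ can be selected only in a group containing $e(T)$. All shards of $e(T)$ hear of the selection before their next report and before the execution round. So $T$ is selected at most once, and these shards execute it in the same round.

If $v$ is in a frame of level $\ell(t)$ in round $t$, then $t\mapsto t+F_{\ell(t)}$ is strictly increasing. So $v$ executes at most one transaction per round, in the order of selection. By induction on this order, the state of $v$ just before it executes $T$ is the projected state on which $T$ was evaluated. Hence the outcome is correct.
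\end{proof}

A transaction $T$ is \emph{mature} in round $t$ if $g(T)\le t-2F$. Round $t$ is \emph{good} for $v$ if it lies in Phase 2 of the frame of $v$, and every mature transaction that accesses $v$ and was not selected before round $t$ is eligible in the group of $v$. Otherwise it is \emph{bad} for $v$.

\begin{lemma}\label{lem:bad}
Let $c\in\{1,h\}$. Among any $n$ consecutive nonnegative multiples of $c$, at most $2\theta n+B/c$ are bad rounds for a given shard $v$.
\end{lemma}

\begin{proof}
Let $\tau_\ell$ be the first round with $\lambda_v\ge\ell$, or $\infty$ if there is none. The intervals $I_\ell=[\tau_\ell,\tau_{\ell+1})$, $0\le\ell\le\ell^*$, partition time. Consider a round $t$ with
\begin{equation}\label{eq:interior}
\tau_\ell+2F_\ell\le t<\tau_{\ell+1}-F_\ell ,
\end{equation}
and let $t_0=jF_\ell$ be the start of the $\ell$-frame containing $t$.

Let $u\in\Ball(v,2^\ell)$. We have $t_0\ge\tau_\ell+2^\ell$, so $\lambda_u(t_0)\ge\ell$ by the announcement of $v$ (or trivially, if $\ell=0$). We also have $t_0+2^\ell<\tau_{\ell+1}$, so $\lambda_u(t_0)\le\ell$. Otherwise an announcement of $u$ would have raised $\lambda_v$ above $\ell$ before $\tau_{\ell+1}$. All earlier frames of $u$ have level at most $\ell$, so none of them extends across the boundary $t_0$. Thus every such $u$ enters the $\ell$-frame starting at $t_0$.

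A transaction $T$ that accesses $v$ and is mature in round $t$ reached all shards of $e(T)$ by round $t-2F+d\le t_0$. Since $\lambda_v(t_0)=\ell$, we have $e(T)\subseteq\Ball(v,2^\ell)$. It follows that a round satisfying~\eqref{eq:interior} is bad only if
\begin{enumerate}
\item[(a)] it is among the first or last $R_\ell$ rounds of its $\ell$-frame, or
\item[(b)] $\cC_{\ell,j\bmod m}$ cuts $\Ball(v,2^\ell)$.
\end{enumerate}

Suppose that $n_\ell$ of the given multiples lie in $I_\ell$. Recall that $c$ divides $R_\ell$ and $F_\ell$. At most $3F_\ell/c$ of them violate~\eqref{eq:interior}. Condition (a) has period $F_\ell$ and holds for a $\theta$ fraction of the multiples in a period. It accounts for at most $\theta n_\ell+F_\ell/c$ rounds. Condition (b) has period $mF_\ell$. By Lemma~\ref{lem:partitions}, it accounts for at most $\theta n_\ell+2\Lambda F_\ell/c$ rounds. Since $\sum_{\ell\le\ell^*}F_\ell\le2F$, the total is at most $2\theta n+(8+4\Lambda)F/c\le2\theta n+B/c$.
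\end{proof}

The next lemma turns a bound on the backlog into a bound on the waiting time. We count pairs of transactions that meet, which avoids the factor lost by treating large and small transactions separately in~\cite{BCKP,ABK24}. Put $\alpha=1-2\theta$, and note that $\alpha^2\ge1-\eps/2\ge1/2$.

\begin{lemma}\label{lem:age}
Let $T$ be a transaction and let $t_1=g(T)+2F$. Let $H$ consist of the transactions that are equal to or older than $T$ and were not selected before round $t_1$. If each shard is accessed by at most $K$ members of $H$, then $T$ is selected by round $g(T)+(a\kappa K+3B)/\alpha^2$.
\end{lemma}

\begin{proof}
Since $2F\le B$, we may assume that $T\in H$. Call the multiples of $a$ from $t_1$ onward \emph{age rounds}, and put $\beta=B/a$. All members of $H$ are mature in these rounds.

Suppose that $T'\in H$ is still unselected after $i$ age rounds, and fix $v\in e(T')$. By Lemma~\ref{lem:bad}, at least $\alpha i-\beta$ of these rounds are good for $v$. In each of them $T'$ is eligible, so the age rule selects an older transaction that meets $T'$. That transaction belongs to $H$. We have shown:
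\begin{quote}
$(*)$ $T'$ meets at least $\alpha i-\beta$ older members of $H$, selected in distinct rounds among the first $i$ age rounds.
\end{quote}

Suppose now that $T$ is unselected after $n$ age rounds. Let $T_1,\dots,T_N$ be the transactions that $(*)$ gives for $T$, in order of selection. Then $\alpha n-\beta\le N\le kK$. Put $T_{N+1}=T$. For $0\le i\le N$, the transaction $T_{i+1}$ survives the first $i$ age rounds, so $(*)$ applies to it.

At most $sK^2/2$ unordered pairs in $H$ meet. Count each such pair at its younger member. Writing $y_+=\max\{y,0\}$, we obtain
\[
\frac{sK^2}2\ \ge\ \sum_{i=0}^N(\alpha i-\beta)_+\ \ge\ \int_0^N(\alpha y-\beta)_+\,dy\ =\ \frac{(\alpha N-\beta)_+^2}{2\alpha}.
\]
Together with $N\le kK$, this gives $\alpha N-\beta\le\kappa K$. Hence $n\le(N+\beta)/\alpha\le(\kappa K+2\beta)/\alpha^2$. So $T$ is selected by round $t_1+a+(a\kappa K+2B)/\alpha^2$. The claim follows because $2F+a\le B$.
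\end{proof}

This suffices for rates up to $(1-\eps)/\kappa$. To approach $\rho^*$, we show that the weight rule gives each shard nearly all the service it is owed, although the groups keep changing.

\begin{lemma}\label{lem:weights}
Whenever the weight rule is applied in a group, each member $v$ has $p_v\ge\rho^*q_v/\max_uq_u$. Moreover, for every shard $v$ and any $n$ consecutive rounds,
\[
\sum_t\sigma_v(t)\ \ge\ (1-2\theta)\sum_tp_v(t)-\frac{2\theta n}s-Z,\qquad\text{where }Z=2h\ln(sh).
\]
\end{lemma}

\begin{proof}
Let $\Delta=\max_uq_u$. The selected set has at least the expected weight of the random set in Lemma~\ref{lem:avg}, so $\sum_uw_u\sigma_u\ge(\rho^*/\Delta)\sum_uw_uq_u$. Since $\rho^*q_v/\Delta\le1$, the first claim follows.

By the definition of $p_v$, we have $\sum_vw_v(p_v-\sigma_v)\le0$ in every group and every round. The groups partition $V$, so~\eqref{eq:update} preserves the inequality $\sum_{v\in V}w_v\le s$. Thus $\mu\le w_v\le s$ at all times. Over any interval, $\ln w_v$ therefore increases by at most $\ln(s/\mu)=2\ln(sh)$.

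We have $\ln(1-\mu)\ge-2\mu$ and $(p_v-\sigma_v)^2\le p_v+\sigma_v$. Also $\ln(1+z)\ge z-z^2$ for $|z|\le1/2$. Dropping the final term $\mu$ in~\eqref{eq:update} and taking logarithms gives
\[
2\ln(sh)\ \ge\ -2\mu n+\theta(1-\theta)\sum_tp_v(t)-\theta(1+\theta)\sum_t\sigma_v(t).
\]
Divide by $\theta(1+\theta)$ and use $(1-\theta)/(1+\theta)\ge1-2\theta$.
\end{proof}

Let $Q_v(t)$ now count the transactions that access $v$, were generated by round $t$, and were not selected before round $t$. Put $Q_v(-1)=0$.

\begin{lemma}\label{lem:backlog}
In mixed mode with $\rho\le(1-\eps)\rho^*$, we have $Q_v(t)\le K:=h(b+\rho^*B+Z+2)$ for all $v$ and $t$.
\end{lemma}

\begin{proof}
Suppose that the bound first fails in round $t_2$, at shard $v$. Let $t_1<t_2$ be the last time at which $Q_v(t_1)\le(1-\theta)K$. Consider the $n=t_2-t_1-1$ rounds strictly between them. By Lemma~\ref{lem:bad}, at least $(1-3\theta)n-B-1$ of these rounds are good for $v$ and not divisible by $h$.

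In such a round $Q_v>(1-\theta)K$, and at most $2\rho F+b\le\theta K$ of the transactions counted by $Q_v$ are not mature. So the weight rule is applied with $q_v\ge(1-2\theta)K$. Every member $u$ of the group has $q_u\le Q_u\le K$. Hence $p_v\ge(1-2\theta)\rho^*$.

By~\eqref{eq:gap} we have $1/s\le\rho^*$. Lemma~\ref{lem:weights} now shows that the number of transactions accessing $v$ that are selected in the $n$ rounds is at least
\begin{align*}
(1-2\theta)^2\rho^*\bigl((1-3\theta)n-B-1\bigr)-2\theta\rho^*n-Z
&\ge(1-9\theta)\rho^*n-\rho^*B-1-Z\\
&\ge\rho n-\rho^*B-1-Z .
\end{align*}
At most $\rho n+1+b$ such transactions are generated in rounds $t_1+1,\dots,t_2$. Therefore
\[
\theta K<Q_v(t_2)-Q_v(t_1)\le b+\rho^*B+Z+2=\theta K,
\]
a contradiction.
\end{proof}

\begin{theorem}[Stability of Algorithm 2]\label{thm:modes}
Let $\eps\in(0,1)$. For every shard graph, every family $\cF$ and every $b\ge1$, the following hold.
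\begin{enumerate}
\item[(a)] Greedy mode is stable for $\rho\le(1-\eps)/\kappa$, with latency
\[
O\Bigl(\frac{b\kappa}{\eps}+\frac{d\log^2s}{\eps^3}\Bigr).
\]
\item[(b)] Mixed mode is stable for $\rho\le(1-\eps)\rho^*$, with latency
\[
O\Bigl(\frac{b\kappa}{\eps^2}+\frac{\kappa\log(s/\eps)}{\eps^3}+\frac{\kappa\rho^*d\log^2s}{\eps^4}\Bigr).
\]
\end{enumerate}
The implied constants are absolute. Neither mode uses $\rho$, $b$, $d$, $k$ or $\cF$.
\end{theorem}

\begin{proof}
(a) Let $L=(4/\eps)(b\kappa+3B)$. We show by induction on the age order that each transaction $T$ is selected by round $g(T)+L$. Let $H$ be as in Lemma~\ref{lem:age}. By the induction hypothesis, its members were generated in $[g(T)+1-L,\,g(T)]$, an interval of at most $L$ rounds. So the lemma applies with $K=\rho L+b$ and $a=1$. The time from generation to selection is at most
\[
\frac{(1-\eps)L+b\kappa+3B}{1-\eps/2}\le\Bigl(1-\frac\eps2\Bigr)L+2(b\kappa+3B)=L .
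\]
By Lemma~\ref{lem:correct}, the latency is at most $L+F$.

(b) Apply Lemma~\ref{lem:age} with $a=h$ and with $K$ from Lemma~\ref{lem:backlog}. The latency is at most
\[
2(h\kappa K+3B)+F=O\bigl(h^2\kappa(b+\rho^*B+Z)+B\bigr).
\]
Substitute the values of $B$ and $Z$, and use $\kappa\rho^*\ge1$.
\end{proof}

\begin{theorem}[Main theorem]\label{thm:main}
Let $\cF$ be the full family and fix $\eps\in(0,1)$. Algorithm 2, with its mode and parameter chosen from $k$, $s$ and $\eps$ alone, is stable on every shard graph for all $\rho\le(1-\eps)\rho^*$ and $b\ge1$. Its latency is
\[
O\bigl(b\min\{k,\sqrt s\}+d\log^2s\bigr),
\]
and it has $O(s(b+\rho d\log^2s))$ pending transactions. The implied constants are polynomial in $1/\eps$.
\end{theorem}

\begin{proof}
Suppose first that $1/\rho^*\ge(1-\eps/2)\kappa$. Then $\rho\le(1-\eps/2)/\kappa$, and we use greedy mode with parameter $\eps/2$. Otherwise Theorem~\ref{thm:value} gives $\eps\kappa=O(\kappa^{0.525})$, so $\kappa=O(\eps^{-3})$. We then use mixed mode with parameter $\eps$. In both cases Theorem~\ref{thm:modes} gives the latency. The bound on pending transactions follows, since $\rho^*\kappa=O(1)$ by Theorem~\ref{thm:value}.
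\end{proof}

\section{Lower Bounds on Latency}\label{sec:lower}

We use a result on the Supported LOCAL model. In that model all $n$ nodes know a support graph of degree $\Delta$ and communicate along its edges in synchronous rounds. The input is a subgraph of maximum degree $\Delta'$, and each node initially knows its incident input edges. Balliu et al.~\cite[Theorems 1.5 and 4.1]{BBBO} proved a deterministic lower bound of $\Omega(\min\{\Delta',\log_\Delta n\})$ rounds for finding a maximal matching of the input. We take $\Delta'=\lfloor\log n/\log\log n\rfloor$ and let $\Delta$ be a sufficiently large constant multiple of $\Delta'$. For infinitely many $n$, this gives a support graph on which inputs of degree at most $\log n$ require $\Omega(\log n/\log\log n)$ rounds.

\begin{theorem}[Latency lower bounds]\label{thm:lower}
Let $\rho>0$ be arbitrary.
\begin{enumerate}
\item[(a)] For the full family and $b\ge2$, every scheduler has latency at least $b\kappa/8$, even in the uniform model.
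\item[(b)] For infinitely many $s$ and every $d\ge1$, there is a shard graph on which every deterministic scheduler has latency $\Omega(d\log s/\log\log s)$, provided that $k\ge2$ and $b\ge\log s$.
\end{enumerate}
\end{theorem}

\begin{proof}
(a) We use the set system of~\cite{BCKP}. Let $p=\lfloor\kappa\rfloor$. Form $p+1$ access sets by giving each pair of them one shard of its own. Each set has $p\le k$ shards, and $\binom{p+1}2\le s$ shards are used. In round $0$, generate $\lfloor b/2\rfloor$ transactions with each access set. They meet pairwise, so the latency is at least $(p+1)\lfloor b/2\rfloor-1\ge p\lfloor b/2\rfloor\ge b\kappa/8$.

(b) Let the shards be the nodes of the support graph above, with $s=n$. Let $\dist$ be $d$ times the hop distance, and $ds$ between different components. Each shard has one account with balance $1$. For each input edge $uv$, the endpoint with the smaller identifier generates the following transaction in round $0$: if the balances of $u$ and $v$ are both $1$, set both to $0$. No shard is accessed more than $\log s\le b$ times, so the adversary may do this.

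The committed transactions form a matching. A transaction aborts only if an adjacent one has committed, so the matching is maximal. Suppose that the latency is at most $L$ on all these inputs. We may assume that $L<ds$. What a shard does up to round $L$ depends only on the inputs within $\lfloor L/d\rfloor$ hops. A node can collect these inputs in $\lfloor L/d\rfloor$ rounds, simulate its shard, and learn its matching edge. Hence $L/d=\Omega(\log s/\log\log s)$.
\end{proof}

\section{Discussion and Conclusions}\label{sec:end}

When a transaction must occupy all its shards in one round, the largest rate that is stable for every burstiness is exactly $\rho^*$. Neither long distances nor the absence of a central leader prevent a scheduler from approaching it. The same holds for each restricted family of access sets, such as the family permitted by a given metric and a given $d$. Mixed mode approaches the threshold of that family without being told what the family is.

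Several questions remain. Our bounds on the distance term of the latency differ by a factor of $\log s\log\log s$, and we have not optimized the dependence on $\eps$. At the critical rate we bound only the queues, with a single leader and a constant $c_{\cF}$ that may be very large. For a fixed small burstiness the stable rate can exceed $\rho^*$, and we have not determined it. Finally, Algorithm 2 relies on a common round counter, and its mixed mode solves an NP-hard problem in each group. It would be useful to extend it to partial synchrony, and to learn which rates above $1/\kappa$ can be approached with polynomial local computation.

\end{document}
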